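# A short proof of Angluin's theorem for indexed families of r.e. sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Jongh and Kanazawa (1996) characterized the identifiable indexed families of r.e. languages in terms of telltale sets and warning sets. We give a short, self-contained proof of their theorem in which a single search procedure serves both directions. Run on a text, it is the learner. Run on the enumeration of a member of the family, it finds the telltale and warning sets.

## 1 Introduction

Angluin (1980) determined which indexed families of recursive languages can be identified from positive data in Gold's (1967) model: each language must have a finite 'telltale' subset, obtainable effectively in the limit. Her learner checks its conjectures against the data, which is impossible in general when the languages are only r.e. De Jongh and Kanazawa (1996) found the right substitute for this check, an r.e. collection of 'warning' sets, and so characterized identifiability for all indexed families of r.e. languages.

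Their proof, the only one we know of in print, rests on five lemmas and two separate limiting procedures. One procedure finds locking sequences and is quoted from Blum and Blum (1975). The other simulates a non-recursive learner. Later work on the same families, such as that of Jain, Stephan, and Ye (2007), has made the choice of hypothesis space uniform, and the route through locking sequences remains the standard one for telltale theorems (see, e.g., Cipriani, Ritter, and San Mauro 2026).

In this paper we show that one procedure suffices. The three conditions of the theorem say together that each language is the only member of the family to pass a certain test. A learner supplies tests of the same form. So both directions reduce to finding the first test in a list that an enumerated set passes. This search is easy to verify, because the verdict on each test converges by itself.

The ingredients have a history. The search is a form of Gold's identification by enumeration, and its convergence is an instance of the idea behind Shoenfield's (1959) limit lemma. For the tests supplied by a learner, it is essentially the search by which Blum and Blum (1975) and Fulk (1990) make learners independent of the order of the data. Running such a search on the enumeration of an r.e. set is also a familiar device (see Jain and Sharma 1994). The diagonal text in our proof is Blum and Blum's. Our tests describe locally closed sets, whose role in identification is known from de Brecht and Yamamoto (2008) and Baltag, Gierasimczuk, and Smets (2015). Checking a single hypothesis in the limit is studied by Gao, Jain, Stephan, and Zeugmann (2018). What we contribute is the reduction of both halves of the theorem to one lemma.

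## 2 Preliminaries

From recursion theory we need only the basic notions and the s-m-n theorem (Rogers 1967). $W_e$ is the $e$-th r.e. set and $W_{e,n}$ is the finite part of it enumerated in $n$ steps. Thus $W_{e,n}$ can be computed from $e$ and $n$, and it increases with $n$ to $W_e$.

Pairs, finite sets, and finite sequences are identified with natural numbers through recursive bijections. In particular, any $W_e$ can be read as a set of finite sets. We write $\mathrm{rng}(\sigma)$ for the set of entries of a finite sequence $\sigma$, $\mathrm{lh}(\sigma)$ for its length, $\sigma^\frown\tau$ for concatenation, and $\langle\rangle$ for the empty sequence. The symbol $\subset$ denotes proper inclusion.

### 2.1 Limiting recursive functions

A total function $\alpha$ is *limiting recursive* if $\alpha(k)=\lim_{n\to\infty}F(k,n)$ for some total recursive $F$, where convergence means eventual constancy. It is immediate that a pair-valued function is limiting recursive just in case both its components are, and that $H\circ\alpha$ is limiting recursive if $\alpha$ is and $H$ is total recursive.

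### 2.2 Indexed families and their identification

An *indexed family of r.e. languages* is a class $\mathcal L=\{\,L_i\mid i\in\mathbf N\,\}$ with $L_i=W_{G(i)}$ for a total recursive $G$. We keep this meaning of $G$ throughout. Repetitions are allowed, and so is the empty language.

A *text* for $L$ is an infinite sequence $t=t_0,t_1,\ldots$ whose set of entries is $L$. Its initial segment of length $n$ is $\bar t_n$. A *recursive learning function* is a total recursive map $\varphi$ from finite sequences to $\mathbf N\cup\{\text{undefined}\}$. In equations, 'undefined' is treated like any other value. The function $\varphi$ *identifies* $\mathcal L$ if, for each $L\in\mathcal L$ and each text $t$ for $L$, the values $\varphi(\bar t_n)$ converge to a number $e$ with $W_e=L$. These conventions agree with de Jongh and Kanazawa's.

## 3 De Jongh and Kanazawa's theorem

**Definition 1** A *telltale set* for $L$ in $\mathcal L$ is a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subset L$.

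The following is Theorem 14 of de Jongh and Kanazawa 1996. The members of $E_i$ are the warning sets.

**Theorem 2 (de Jongh and Kanazawa)** *Let $\mathcal L=\{\,L_i\mid i\in\mathbf N\,\}$ be an indexed family of r.e. languages. Some recursive learning function identifies $\mathcal L$ if and only if there are limiting recursive functions $\delta$ and $\varepsilon$ such that, for every $i$, $D_i=\delta(i)$ is a finite set, $E_i=W_{\varepsilon(i)}$ is a set of nonempty finite sets, and:*

(i) *$D_i$ is a telltale set for $L_i$ in $\mathcal L$;*

(ii) *no member of $E_i$ is included in $L_i$;*

(iii) *whenever $D_i\subseteq L_j$ and $L_j\not\subseteq L_i$, some member of $E_i$ is included in $L_j$.*

For comparison, we recall how the original proof goes. Necessity starts from the existence of locking sequences and the computability in the limit of the least one (their Lemma 4, quoted without proof). Telltale sets and warning sets are then extracted separately (their Lemmas 5 and 13). For sufficiency, a non-recursive learner is shown to be correct (their Lemma 11). It is then made recursive by a simulation argument involving persistent predicates and a case distinction on the rejected conjectures (their Lemma 15). We assume none of these results.

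## 4 A proof by a single search

We treat a telltale set and its warning sets as one object.

**Definition 3** A *test* is a pair $\langle D,e\rangle$, where $D$ is a finite set and $e\in\mathbf N$. A set $L$ *passes* this test if

$$D\subseteq L\ \wedge\ \neg\exists C\,(C\in W_e\wedge C\subseteq L). \tag{1}$$

It *passes at stage $n$* if (1) holds with $W_{e,n}$ in place of $W_e$.

Whether a given finite set passes a given test at a given stage is decidable.

**Lemma 4** *Conditions* (i)–(iii) *hold for $i$ if and only if $L_i$ passes $\langle\delta(i),\varepsilon(i)\rangle$ and no other member of $\mathcal L$ does.*

Proof. That $L_i$ passes means that $D_i\subseteq L_i$ and (ii) holds. Assume this, and let $L_j\neq L_i$. If $L_j\subset L_i$, then $L_j$ includes no member of $E_i$, so it fails just in case $D_i\not\subseteq L_j$. This is what (i) demands of $L_j$. If $L_j\not\subseteq L_i$, its failure is exactly what (iii) demands. ⊣

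Note also that (ii) already forces the members of $E_i$ to be nonempty. The next lemma contains the only limiting procedure we need.

**Lemma 5** *Let $p_0,p_1,\ldots$ be a limiting recursive sequence of tests. There is a total recursive $M$ with the following property. If $S_0\subseteq S_1\subseteq\cdots$ are finite sets whose union $L$ passes some $p_k$, then $M(S_n,n)$ converges to the least such $k$.*

Proof. Let $p_k=\lim_{n\to\infty}p_k^n$, with $p_k^n$ computable from $k$ and $n$. Define

$$M(S,n)=\text{the least }k\le n\text{ such that }S\text{ passes }p_k^n\text{ at stage }n,$$

with value $0$ if there is none.

Fix $k$ and write $p_k=\langle D,e\rangle$. Consider the two statements $D\subseteq L$ and $\exists C\,(C\in W_e\wedge C\subseteq L)$, and replace $L$ and $W_e$ in them by $S_n$ and $W_{e,n}$. A true statement stays true for all large $n$, and a false one stays false for all $n$. Moreover, $p_k^n=p_k$ for all large $n$. Hence, for all large $n$,

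$$S_n\text{ passes }p_k^n\text{ at stage }n\iff L\text{ passes }p_k .$$

The lemma follows by applying this to the finitely many $k$ up to and including the least one for which $L$ passes $p_k$. ⊣

Proof of Theorem 2. ($\Rightarrow$). Let $\varphi$ be a recursive learning function that identifies $\mathcal L$. Reset $\varphi(\langle\rangle)$ to a new symbol that $\varphi$ outputs nowhere else; this does not affect convergence. The s-m-n theorem gives a recursive sequence of tests, indexed by finite sequences,

$$p_\sigma=\langle\mathrm{rng}(\sigma),e_\sigma\rangle,\qquad W_{e_\sigma}=\{\,\mathrm{rng}(\tau)\mid\varphi(\sigma^\frown\tau)\neq\varphi(\sigma)\,\}.$$

Thus $L$ passes $p_\sigma$ if and only if $\mathrm{rng}(\sigma)\subseteq L$ and no continuation of $\sigma$ by elements of $L$ changes the value of $\varphi$. We claim:

$$\text{each member of }\mathcal L\text{ passes one of the tests, and no two members pass the same one.} \tag{2}$$

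The empty set passes $p_{\langle\rangle}$ and no other test in the sequence, and no other set passes $p_{\langle\rangle}$. So consider a nonempty $L\in\mathcal L$, and fix a text $t$ for it.

If $L$ passes $p_\sigma$, then $\varphi$ converges to $\varphi(\sigma)$ on the text $\sigma^\frown t$ for $L$. Hence $L=W_{\varphi(\sigma)}$, so $\sigma$ determines $L$.

If $L$ passes no $p_\sigma$, start with $\sigma_0=\langle\rangle$. Given $\sigma_n$ with $\mathrm{rng}(\sigma_n)\subseteq L$, the failure of $p_{\sigma_n}$ provides a $\tau_n$ with $\mathrm{rng}(\tau_n)\subseteq L$ and $\varphi(\sigma_n{}^\frown\tau_n)\ne\varphi(\sigma_n)$. Put $\sigma_{n+1}=\sigma_n{}^\frown\tau_n{}^\frown\langle t_n\rangle$. The union of the $\sigma_n$ is a text for $L$ on which $\varphi$ changes its value infinitely often, a contradiction. This proves (2).

Now take $M$ from Lemma 5 for the tests $p_\sigma$, and run it on the enumeration of $L_i$:

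$$\gamma(i)=\lim_{n\to\infty}M(W_{G(i),n},n),\qquad\langle\delta(i),\varepsilon(i)\rangle=p_{\gamma(i)}. \tag{3}$$

By (2) and Lemma 5, the limit exists for every $i$, and $L_i$ is the unique member of $\mathcal L$ that passes $p_{\gamma(i)}$. So $\delta$ and $\varepsilon$ are limiting recursive, and they satisfy (i)–(iii) by Lemma 4.

($\Leftarrow$). Take $M$ from Lemma 5 for the tests $p_i=\langle\delta(i),\varepsilon(i)\rangle$, and run it on the data:

$$\psi(\sigma)=G\bigl(M(\mathrm{rng}(\sigma),\mathrm{lh}(\sigma))\bigr). \tag{4}$$

This function is total recursive. Let $t$ be a text for $L\in\mathcal L$. By Lemma 4, $L$ passes $p_i$ exactly when $L_i=L$. So by Lemma 5, with $S_n=\mathrm{rng}(\bar t_n)$, the values $\psi(\bar t_n)$ converge to $G(i)$ for the least $i$ with $L_i=L$. Since $W_{G(i)}=L$, $\psi$ identifies $\mathcal L$. ⊣

## 5 Applications

The learner (4) outputs only values of $G$. So we recover de Jongh and Kanazawa's Corollary 16: an identifiable family can be identified with respect to any given indexing of it. For an indexed family of recursive languages, the sets $E_i=\{\,\{x\}\mid x\notin L_i\,\}$ are uniformly r.e. and always satisfy (ii) and (iii). Theorem 2 then becomes Angluin's theorem in its limiting recursive form.

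The proof also yields a characterization in which neither limits nor the indices of the languages appear.

**Corollary 6** *An indexed family $\mathcal L$ of r.e. languages is identifiable by a recursive learning function if and only if some recursive sequence of tests satisfies* (2).

Proof. We obtained such a sequence from a learner above. Conversely, the construction (3) uses nothing about the sequence except that it is recursive and satisfies (2). It produces $\delta$ and $\varepsilon$ as in Theorem 2, and (4) is then a learner for $\mathcal L$. ⊣

So the limits in Theorem 2 serve only to match tests with indices. That matching cannot in general be done recursively, so the remaining limiting procedure cannot be removed from the necessity half.

**Example 7** Let $K$ be the halting set. Put $L_{2j+1}=\{2j,2j+1\}$, and let $L_{2j}$ be $\{2j,2j+1\}$ if $j\in K$ and $\{2j\}$ otherwise. This indexed family is identified by conjecturing the set of data seen so far. If $\delta$ and $\varepsilon$ satisfy (i)–(iii), then

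$$j\notin K\iff\exists C\,(C\in W_{\varepsilon(2j)}\wedge C\subseteq\{2j,2j+1\}).$$

Indeed, for $j\in K$ the right-hand side is excluded by (ii). For $j\notin K$ we have $D_{2j}\subseteq L_{2j}\subset L_{2j+1}$, so it follows from (iii). Since the complement of $K$ is not r.e., $\varepsilon$ is not recursive.

## 6 Conclusions

Theorem 2 needs a restatement of its conditions, one diagonal text, and one bounded search. The diagonal text is the part of the Blum and Blum argument that we retain. Lemma 5 does the work previously divided among the effective locking sequence lemma, the correctness proof for a non-recursive learner, and the simulation of that learner. The two directions of the theorem, (3) and (4), apply the same search to different lists of tests and different enumerations.

## References

Angluin, Dana. 1980. Inductive inference of formal languages from positive data. *Information and Control* **45**, 117–135.

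Baltag, Alexandru, Nina Gierasimczuk, and Sonja Smets. 2015. On the solvability of inductive problems: A study in epistemic topology. In *Proceedings of TARK 2015*.

Blum, Lenore, and Manuel Blum. 1975. Toward a mathematical theory of inductive inference. *Information and Control* **28**, 125–155.

Cipriani, Vittorio, Martin Ritter, and Luca San Mauro. 2026. The tolerant learning hierarchy for c.e. sets. arXiv:2607.06694.

de Brecht, Matthew, and Akihiro Yamamoto. 2008. Topological properties of concept spaces. In *Algorithmic Learning Theory*. Proceedings, 2008. Berlin: Springer.

de Jongh, Dick, and Makoto Kanazawa. 1996. Angluin's theorem for indexed families of r.e. sets and applications. In *Proceedings of the Ninth Annual Conference on Computational Learning Theory*, pp. 193–204. New York: ACM.

Fulk, Mark. 1990. Prudence and other conditions on formal language learning. *Information and Computation* **85**, 1–11.

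Gao, Ziyuan, Sanjay Jain, Frank Stephan, and Thomas Zeugmann. 2018. On the help of bounded shot verifiers, comparators and standardisers for learnability in inductive inference. In *Algorithmic Learning Theory*. Proceedings, 2018.

Gold, E. Mark. 1967. Language identification in the limit. *Information and Control* **10**, 447–474.

Jain, Sanjay, and Arun Sharma. 1994. Characterizing language identification by standardizing operations. *Journal of Computer and System Sciences* **49**, 96–107.

Jain, Sanjay, Frank Stephan, and Nan Ye. 2007. Prescribed learning of r.e. classes. Technical Report TR10/07. School of Computing, National University of Singapore.

Rogers, Hartley, Jr. 1967. *Theory of Recursive Functions and Effective Computability*. New York: McGraw-Hill.

Shoenfield, Joseph R. 1959. On degrees of unsolvability. *Annals of Mathematics* **69**, 644–653.
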